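# EPISTEMIC REPRESENTATION IN CLOSED LOOP: EXCESS RATE, EXPONENTIAL SEPARATION, AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much must an agent remember, beyond what prediction requires, to keep choosing good measurements? We answer this question in the worst case over hidden Markov environments with $n$ states, where actions select observations but do not move the state. Suppose the utility of a measurement is determined by its predictive law, with sensitivity ratio $\Lambda$. We prove that $(n-1)\log\Lambda+O(n\log n)$ additional nats always suffice for sensing within a fixed tolerance of optimal. No mixing, filter stability, decoder family or bound on the alphabets is assumed. Both terms are necessary. The worst-case epistemic excess rate is $\Theta(n\log(n\Lambda))$, and the coefficient $n-1$ is exact as the tolerance vanishes. Even when utilities are observed, sensing can require order $n\log n$ nats where prediction requires $\log n$. When the utility is not determined by the predictive law, approximating the optimal sensing value is undecidable, even for independent hidden states.

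## 1 INTRODUCTION

An agent that runs for a long time must summarize its past in a bounded state. For prediction, little is needed. A hidden Markov process with $n$ states can be predicted to average KL error $D$ from its last $(\log n)/D$ observations, however slowly it mixes (15). Forgotten information costs at most $\log n$ nats in total, because each bad prediction is followed by an informative observation.

This self-correction can fail for an agent that chooses its observations. After forgetting something it may select the wrong sensor, and the wrong sensor need not reveal what was lost. The question becomes: *how large a state is needed to keep looking in the right place?*

The work (1) poses the static version of this question. It considers Type-II problems, in which the value of a measurement is a function of the predictive law, and defines the *epistemic excess rate*

$$\Delta R_E(D_P,D_E)=R_{P,E}(D_P,D_E)-R_P(D_P).$$

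It shows that this rate is positive for certain Gaussian sources compressed once. It leaves open dynamic environments, policy-coupled sensing and unrestricted decoders. In closed loop it is not evident that the excess rate has any bound in terms of $n$, since the effect of one compression error can persist indefinitely.

We determine the worst-case excess rate in this setting. It is governed by the number of hidden states and by the ratio $\Lambda$ of epistemic to predictive sensitivity. For small fixed tolerances and large $n\Lambda$,

$$\boxed{\sup\Delta R_E=\Theta\big(n\log(n\Lambda)\big),\qquad\text{attained in order with } R_P\le\log n.}$$

The upper bound is $(n-1)\log\Lambda+O(n\log n)$, and its first coefficient cannot be lowered. We also show that the optimal sensing value is computable under the Type-II condition and cannot be approximated without it.

The closest general result is that of Chatterjee, Saona and Ziliotto (5). They prove that each finite partially observable decision process has a near-optimal finite-memory strategy, with no bound on its size in terms of $n$. Quantitative bounds are known under filter stability or observability (9; 11). Our bound requires neither, and the hidden state need not be identifiable.

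Thus the information needed for sensing can always be compressed in a Type-II problem, but it may be exponentially larger than the information needed for prediction.

## 2 SETUP: SENSING ENVIRONMENT AND RECURSIVE COMPRESSION

**Definition 1 (Sensing environment).** A hidden Markov chain $S_0,S_1,\ldots$ on $[n]$ has initial law $\mu$ and transition matrix $P$. At time $t$ the agent chooses $A_t$ from a finite set $\mathcal A$ and observes

$$Y_t\sim O(\cdot\mid S_t,S_{t+1},A_t)$$

in a standard Borel space $\mathcal Y$. The choice has utility $u(S_t,A_t)\in[0,1]$, which need not be observed. The model is known to the agent.

Let $b_t$ be the posterior law of $S_t$ given the history $H_t$ of earlier actions and observations. For a belief $b$, let $K(b,a)$ be the law of the next observation, and put $u(b,a)=\sum_s b(s)u(s,a)$. Let $W_N(b)$ be the largest expected $N$-step utility over all policies, from initial law $b$. We write $W_N(s)$ when the initial state is known to be $s$.

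**Assumption 2 (Type-II with sensitivity ratio $\Lambda\ge1$).** *For all beliefs $b,b'$ and actions $a$,*

$$|u(b,a)-u(b',a)|\le\Lambda\,\mathrm{TV}\big(K(b,a),K(b',a)\big).$$

Both $u(b,a)$ and $K(b,a)$ are linear in the finite-dimensional vector $b$. Hence a finite $\Lambda$ exists exactly when, for each $a$, the utility is a function of the predictive law. This is the Type-II factorization of (1), imposed at every belief. Three examples follow.

- An observed score in $[0,1]$, such as a detection or the accuracy of a forecast, gives $\Lambda=1$.
- A utility that is reported with probability $p$ gives $\Lambda=1/p$.
- As in (1), let action $a$ measure a fresh Gaussian target with noise variance $\sigma^2(S_t,a)$. Let $u$ be the normalized log-Fisher information or information gain. Finite Gaussian scale mixtures are identifiable, so $\Lambda<\infty$.

**Definition 3 (Recursive representation).** A representation consists of a finite set $\mathcal Z$, an initial law, and a time-invariant update kernel $Z_{t+1}\sim\varphi(\cdot\mid Z_t,A_t,Y_t)$. Its rate is $\log|\mathcal Z|$ nats.

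The state $Z_t$ is the only thing carried between steps. In particular, there is no free clock.

## 3 THE CLOSED-LOOP RATE REGION

A predictive decoder maps $(z,a)$ to an arbitrary law $\widehat K(z,a)$. We require it to be accurate under every policy, so that it cannot benefit from a choice of uninformative sensors:

$$D_P^*(Z)=\inf_{\widehat K}\ \sup_{\text{policies}}\ \limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\,\mathrm{KL}\big(K(b_t,A_t)\,\|\,\widehat K(Z_t,A_t)\big).$$

A selector draws $A_t$ from a law that depends only on $Z_t$. Epistemic distortion is its shortfall against an agent with unlimited memory:

$$D_E^*(Z)=\inf_{\text{selectors}}\ \limsup_{N\to\infty}\frac1N\Big(W_N(\mu)-\mathbb E\sum_{t<N}u(S_t,A_t)\Big).$$

Let $R_P(D_P)$, $R_E(D_E)$ and $R_{P,E}(D_P,D_E)$ be the least rates that meet the first tolerance, the second, and both. Two representations can be run side by side, so

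$$R_E(D_E)-R_P(D_P)\le\Delta R_E(D_P,D_E)\le R_E(D_E).\tag{3.1}$$

**Proposition 4 (Predictive rate).** *In every environment, $R_P(D)\le n\log(e(2+1/D))$. If $\mathcal Y$ is finite with $|\mathcal Y|\ge2$, then also $R_P(D)\le\lceil(\log n)/D\rceil\log(|\mathcal A||\mathcal Y|)$.*

These bounds follow from the standard relative-entropy argument behind (15); see Appendix A.1.

Let $\Delta(n,\Lambda)$ be the supremum of $\Delta R_E(D_P,D_E)$ over environments that have at most $n$ states and satisfy Assumption 2.

**Theorem 5 (Worst-case epistemic excess rate).** *Let $n\ge2$, $\Lambda\ge1$, $D_P>0$ and $0<D_E<1$.*

*(a) With $q=\lceil7/D_E\rceil$,*

$$\boxed{\Delta(n,\Lambda)\le(n-1)\log\Lambda+(n-1)\,q^4\log(nq^2).}$$

*(b) There are absolute constants $c,\varepsilon_0>0$ such that, if $D_E\le\varepsilon_0$ and $n\Lambda$ exceeds a constant depending only on $D_P$, then*

$$\boxed{\Delta(n,\Lambda)\ge c\,n\log(n\Lambda).}$$

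*The environments that witness this bound have $R_P(D_P)\le\log n$.*

*(c) For every $n$ and $D_P$,*

$$\lim_{D_E\downarrow0}\ \liminf_{\Lambda\to\infty}\frac{\Delta(n,\Lambda)}{\log\Lambda}=\lim_{D_E\downarrow0}\ \limsup_{\Lambda\to\infty}\frac{\Delta(n,\Lambda)}{\log\Lambda}=n-1.$$

Section 4 gives the upper bound and Section 5 the lower bounds. They are assembled in Appendix C.5.

## 4 UNIVERSAL ACHIEVABILITY

### 4.1 The value of the past

We first bound what an agent loses by starting without the hidden state. Mixing does not control this loss. Even with independent states, one observation can be the key to choosing the next, so an initial advantage can be passed on forever (Section 6).

**Lemma 6 (Recovery from forgetting).** *Under Assumption 2, let $q\ge2$ be an integer and $T=\lceil\Lambda q\rceil^2(nq^2)^{q^4}$. For every belief $b$,*

$$W_T(b)\ge\sum_s b(s)W_T(s)-5T/q.$$

The uninformed agent guesses the current state and samples a history that the informed agent could have had in that state. It then continues the informed agent's policy from this history. The law of the continuation is at least $1/n$ times the law of the informed agent's true future. Assumption 2 lets the agent monitor its own utility and discard poor guesses. It does so on a time scale at which the informed agent's performance is nearly constant, an idea due to (7). The proof is in Appendix B.1.

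### 4.2 Compression without a clock

For $0<\delta<1$, let $V(b)$ be the optimal value of $\delta\sum_{t\ge0}(1-\delta)^t\,\mathbb E\,u(S_t,A_t)$.

**Lemma 7 (Finite-state realization).** *Let $0<\eta\le1$, and let $v\in\mathbb R^n$ satisfy $\langle b,v\rangle\le V(b)$ for all $b$. Some representation with at most $(3\sqrt{n/\eta})^{n-1}$ states has a selector whose discounted value from each state $s$ is at least $v(s)-\eta/\delta$.*

The square root comes from convexity of $V$ (Appendix B.2). It turns the horizon factor $\Lambda^2$ of Lemma 6 into $\log\Lambda$ nats per belief dimension.

**Theorem 8 (Universal sensing representation).** *Under Assumption 2, let $q\ge7$ be an integer and take $T$ from Lemma 6. There is a representation of rate at most $(n-1)[\log\Lambda+q^4\log(nq^2)]$, with a selector such that, for every initial law $\mu$ and every $N$,*

$$\mathbb E\sum_{t<N}u(S_t,A_t)\ge W_N(\mu)-7N/q-2qT.$$

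The construction is in Appendix B.3.

## 5 SEPARATION

### 5.1 The cost of accumulating weak evidence

Let $G_1,G_2,\ldots$ be independent $\mathcal N(0,I_d)$ vectors, and put $X_t=G_1+\cdots+G_t$. Let $Z_t$ take at most $e^R$ values and be drawn from a kernel given $(Z_{t-1},G_t)$, with $Z_0$ independent of the inputs. Define

$$m_t=\mathbb E[X_t\mid Z_t],\qquad e_t=\mathbb E|X_t-m_t|^2.$$

**Lemma 9 (Running-sum bound).** *Let $0<\theta<\gamma<1$ and $a>0$, and let $C\ge2$ be an integer such that*

$$\kappa=-\frac{\log\big[(\gamma+a)(1+4/(Ca))\big]}{\log C}>0.$$

*If $e_t\le\theta dt$ for some $t\ge1$, then $R\ge\frac{\kappa d}{2}\log\big((1-\theta/\gamma)t\big)$.*

This is a Gaussian form of the coin-problem lower bound of (3). We need a constant that tends to the exact value as $\theta\to0$, and give a direct proof in Appendix C.1.

### 5.2 Exponential separation

Fix an integer $d\ge4$, and put $L=d\Lambda/4$ and $\lambda=1/(3\sqrt L)$. The *gated environment* has action set $[d]$ and $3d+2$ states. It cycles through three phases, beginning with the first.

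1. **Survey.** The state $(i,w)\in[d]\times\{\pm1\}$ is uniform on entry. With probability $1-1/L$ it persists and emits a standard Gaussian vector in $\mathbb R^d$ whose $i$th coordinate is shifted by $\lambda w$. Otherwise it emits the label $i$ and moves to the gate state $w$.
2. **Gate.** The next state is a uniform target $j\in[d]$. The observation is $j$ if $(-1)^a=w$, and is blank otherwise.
3. **Tracking.** The state is $j$ and the utility is $\mathbf 1\{a=j\}$. The utility is reported with probability $1/\Lambda$. Independently, with probability $1/L$, a new survey begins and this is announced.

Utility is zero outside tracking. Since $u(b,a)$ is $\Lambda$ times the probability of a reported hit, Assumption 2 holds.

**Theorem 10 (Exponential separation).** *There is an absolute $c'>0$ such that, for all sufficiently large $L$, the gated environment satisfies*

$$R_P\Big(\frac{3\log(d+1)+1}{2L+1}\Big)\le\log(d+3),\qquad R_E(1/100)\ge c'd\log L.$$

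The survey improves prediction by only $O(\log d)$ nats per cycle. It also determines one binary choice of sensor, which is worth a constant fraction of the cycle's utility. The relevant coordinate is named only at the end, so the agent must accumulate evidence on a constant fraction of all coordinates (Appendix C.2).

The exponential gap does not depend on continuous observations.

**Proposition 11 (Finite alphabets).** *Take $\Lambda=1$. Replace the Gaussian emission by a pair $(k,x)$, where $k\in[d]$ is uniform, $x=w$ if $k=i$, and $x$ is a fair sign otherwise. The predictive bound of Theorem 10 still holds. A representation of rate $R$ selects the correct sensor with probability at most*

$$\tfrac12+\sqrt{R/(3d)},$$

*while the full history achieves $3/5-o(1)$. Consequently $R_E(1/100)\ge d/200$ for large $d$.*

The proof is in Appendix C.3. Thus, with alphabets of polynomial size and small fixed tolerances, prediction always costs $O(\log^2n)$, while worst-case sensing costs between $\Omega(n)$ and $O(n\log n)$.

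### 5.3 The exact slope

**Theorem 12 (Price of predictive insensitivity).** *For $n\ge2$ and $\zeta>0$ there is $\varepsilon>0$ with the following property. For every $D_P>0$ and all sufficiently large $\Lambda$, some $n$-state environment satisfying Assumption 2 has*

$$R_P(D_P)=0,\qquad R_E(\varepsilon)\ge(n-1-\zeta)\log\Lambda.$$

The proof is in Appendix C.4. In the static model of (1), the excess rate tends to a finite limit as predictive sensitivity vanishes. Under recursive compression it can diverge, by asymptotically $n-1$ bits for each doubling of $\Lambda$.

## 6 BEYOND TYPE-II

Call an environment *rational* if its alphabets are finite and all its probabilities and utilities are rational.

**Theorem 13 (Computability boundary).**

*(a) In a rational Type-II environment, $\lim_N W_N(\mu)/N$ exists and can be computed to any prescribed accuracy.*

*(b) For general rational environments, it is undecidable whether $\liminf_N W_N(\mu)/N\ge0.9$ or $\limsup_N W_N(\mu)/N\le0.1$, given that one of the two holds. This remains true when the hidden states are i.i.d. and the observations are i.i.d. uniform under every policy.*

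For (b), the hidden states serve as one-time keys. Each observation is an encrypted state of a probabilistic automaton, which the agent advances by including that observation in its next action. The agent can carry the computation forward but cannot tell whether it has succeeded. The proof is in Appendix D.

## 7 RELATED WORK AND DISCUSSION

The excess rate and the Type-II condition come from (1), and mixing-free prediction from (15). Recent work determines the memory needed to predict positive two-state hidden Markov models (8), and shows that a regression memory can need quadratically many bits to support later updates (10). For partially observable control, finite-memory strategies exist (5), approximating the long-run value is undecidable in general (13), and positive results hold under observability, filter stability or state revelation (9; 11; 2). To our knowledge, Theorem 5 gives the first matching bounds on the memory needed for sensing without such conditions.

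The proofs use several earlier ideas. Feige, Koren and Tennenholtz (7) compete with finite-state policies by guessing their internal state, lowering a performance threshold, and working on a locally repetitive scale. Their guarantee requires a horizon exponential in the number of internal states. Lemma 6 adapts their scheme in two ways. It guesses only the hidden state and resamples the rest of the history, so the competitor may have unlimited memory. It also makes the horizon polynomial in $n$ at fixed accuracy, which the order $n\log n$ requires.

Lemma 7 combines the polytope approximation of (6; 4) with the randomized node replacement of (14). The phenomenon in Lemma 9 is due to (3), and (16) bounds the Fisher information retained by a finite state in Gaussian streams. Proposition 11 uses the information argument for the index problem (12).

**Limitations.** The dependence on $D_E$ in Theorem 5(a) is not shown to be optimal, and the constant multiplying $n\log n$ is not determined. A factor $\log n$ remains open for alphabets of polynomial size. Rate here means storage. The upper bounds therefore also hold for the rate $I(Z_t;H_t)$ used in (1), but we do not claim the lower bounds for that rate. The representations need not be efficiently computable.

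## 8 CONCLUSION

When the utility of a measurement can be read from its predictive law, the worst-case cost of sensing beyond prediction is of order $n\log(n\Lambda)$, whatever the time scales of the environment. This cost can be exponential in the cost of prediction. Without the factorization, even the optimal sensing value cannot be approximated.

## A FOUNDATIONS

Since $\mathcal A$ is finite, dynamic programming gives measurable deterministic optimal policies for the finite-horizon and discounted problems. We define each policy on all histories, arbitrarily on null sets.

### A.1 Proof of Proposition 4

*Proof.* Let $r$ be an approximate belief, and let $b',r'$ be the Bayes updates of $b,r$ after action $a$ and observation $Y\sim K(b,a)$. Data processing and the chain rule give

$$\mathrm{KL}(K(b,a)\|K(r,a))+\mathbb E\,\mathrm{KL}(b'\|r')\le\mathrm{KL}(b\|r).$$

Start with $r$ uniform, so that $\mathrm{KL}(b\|r)\le\log n$.

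For the first bound, put $m=\lceil n/D\rceil$ and replace each update $r'$ by the normalization of $\lfloor mr'\rfloor+\mathbf 1$. This vector is coordinatewise at least $r'/(1+D)$, so rounding adds at most $D$ to the divergence. Telescoping bounds the average distortion by $D$. There are at most $\binom{m+n}{n}\le(e(2+1/D))^n$ rounded vectors.

For the second bound, reset $r$ to uniform every $\ell=\lceil(\log n)/D\rceil$ steps and store the actions and observations since the reset. Each block contributes at most $\log n$, and there are at most $(|\mathcal A||\mathcal Y|)^\ell$ stored strings. □

### A.2 An observable score

**Lemma 14.** *Under Assumption 2 there is a function $f(a,y)$ with $\mathbb E[f(a,Y_t)\mid S_t=s,A_t=a]=u(s,a)$ and conditional variance at most $\Lambda^2/4$.*

*Proof.* Fix $a$ and let $\nu=\sum_sK(s,a)$. Every vector $v$ with zero sum is a multiple of a difference of beliefs. Hence the map $\sum_sv_sK(s,a)\mapsto\sum_sv_su(s,a)$, for such $v$, is well defined on a subspace of $L^1(\nu)$ and has norm at most $\Lambda/2$. By Hahn–Banach it is integration against some $g$ with $|g|\le\Lambda/2$. Then $u(s,a)-\int g\,dK(s,a)$ is a constant $c_a$. Take $f(a,\cdot)=g+c_a$. □

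## B ACHIEVABILITY PROOFS

### B.1 Full proof of Lemma 6

*Proof.* Put $M=nq$, $B=nq^2$ and $J=q^4$. The *informed agent* is told $S_0\sim b$ and follows an optimal deterministic policy. Its expected utility is $\sum_sb(s)W_T(s)$. Its record $I_t$ consists of $S_0$ and its own actions and observations before time $t$.

We construct an uninformed agent. Because actions do not affect the chain, both agents can be placed on the same state path, with conditionally independent observation noise.

**Scores.** Divide the horizon into $B^J$ *units* of $\lceil\Lambda q\rceil^2$ steps. The score of a unit is its average of $f(A_t,Y_t)$, clipped to $[0,1]$. Under any policy, the terms $f(A_t,Y_t)-u(S_t,A_t)$ are martingale differences of variance at most $\Lambda^2/4$. Clipping cannot increase the distance to the average utility. Thus a unit's expected score is within $1/(2q)$ of its expected average utility. It suffices to come within $4/q$ of the informed agent's expected mean score.

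**Choice of scale.** Let $\rho_j$ be the sequence of informed scores averaged over consecutive groups of $B^j$ units. In the normalized $\ell^2$ norm, the differences $\rho_j-\rho_{j+1}$ are orthogonal, so

$$\sum_{j<J}\|\rho_j-\rho_{j+1}\|^2=\|\rho_0-\rho_J\|^2\le\tfrac14.$$

Fix a deterministic $j$ with $\mathbb E\|\rho_j-\rho_{j+1}\|^2\le1/(4J)$. Call the groups of $B^j$ units *slots*, and the groups of $B$ slots *blocks*.

Within a block, let $x_1,\ldots,x_B$ be the informed agent's slot averages and $\bar x$ their mean. Put

$$\underline x_i=\min_{i\le l\le B}\frac{x_i+\cdots+x_l}{l-i+1}.$$

Call slot $i$ *low* if $\underline x_i<\bar x-1/q$. Each low slot begins an interval on which $(x_l-\bar x)^2$ has average greater than $q^{-2}$. Repeatedly take such an interval for the leftmost uncovered low slot. These intervals are disjoint and cover all low slots, so

$$N_{\rm low}\le q^2\sum_{l=1}^B(x_l-\bar x)^2.\tag{B.1}$$

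The average of $\mathbb EN_{\rm low}$ over blocks is therefore at most $q^2B/(4J)$.

**The uninformed policy.** In each block the agent runs trials $k=1,2,\ldots$, with thresholds $v_k=1-k/M$. Let $\mathcal F_t$ contain its observations and random draws before time $t$. To begin a trial at time $t$, it draws $\tilde s$ uniformly from $[n]$ and then draws

$$\tilde I\sim\mathrm{Law}(I_t\mid\mathcal F_t,\ S_t=\tilde s),$$

choosing arbitrarily if $\tilde s$ has conditional probability zero. This law depends only on the policy before time $t$, so the definition is a valid recursion.

The agent then follows the informed policy from the record $\tilde I$, appending its own actions and observations. Trial $k$ *fails* at the first slot boundary where its average score is below $v_k$. The next trial begins there, unless the block has ended. Since $v_M=0$, the number $k^*$ of trials begun is at most $M$.

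A trial lasting $h$ slots has slot averages summing to at least $(h-1)v_{k^*}$. The agent's mean score in the block is therefore at least

$$v_{k^*}-M/B=v_{k^*}-1/q.\tag{B.2}$$

**Domination.** Given $\mathcal F_t$, the new draws are independent of $S_t$. Keeping only the event $\tilde s=S_t$ gives the inequality of measures

$$\mathrm{Law}(S_t,\tilde I\mid\mathcal F_t)\ge\tfrac1n\,\mathrm{Law}(S_t,I_t\mid\mathcal F_t).$$

By the Markov property, the informed agent's future is generated from $(S_t,I_t)$ by a kernel that does not depend on $\mathcal F_t$. A trial, until it is stopped, is generated from $(S_t,\tilde I)$ by the same kernel. Hence, on the $\mathcal F_t$-measurable event that trial $k$ begins at time $t$ in slot $i$,

$$\Pr(\text{trial }k\text{ never fails}\mid\mathcal F_t)\ge\tfrac1n\Pr(\underline x_i\ge v_k\mid\mathcal F_t).$$

Call trial $k$ *promising* if its first slot $i$ has $\underline x_i\ge v_k$. At most one trial per block never fails. Summing over $k$ and $i$ gives

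$$\mathbb EN_{\rm prom}\le n.\tag{B.3}$$

**Counting trials.** At most $M(1-\bar x+1/q)$ indices $k\ge1$ have $v_k>\bar x-1/q$. Every other trial is promising or begins in a low slot. Different trials begin in different slots. Thus

$$k^*\le M(1-\bar x+1/q)+N_{\rm prom}+N_{\rm low},$$

or equivalently

$$\bar x-v_{k^*}\le\frac1q+\frac{N_{\rm prom}+N_{\rm low}}M.$$

By (B.1)–(B.3), the expected shortfall in mean score, averaged over blocks, is at most

$$\frac2q+\frac nM+\frac{q^2B}{4JM}=\frac3q+\frac1{4q}\le\frac4q.\qquad\square$$

### B.2 Full proof of Lemma 7

*Proof.* For each belief $b$ choose an optimal deterministic policy. Let $\alpha(b)\in[0,1]^n$ list its values from each initial state. Then $V(b)=\langle b,\alpha(b)\rangle\ge\langle b,\alpha(b')\rangle$ for all $b'$.

Let $\Pi$ be the orthogonal projection onto vectors of zero sum, and put $\Phi(b)=b+\Pi\alpha(b)$. The image of $\Phi$ lies in an $(n-1)$-dimensional ball of radius $1+\sqrt n/2$. Choose a maximal $2\sqrt\eta$-separated subset $\{\Phi(b_z):z\in\mathcal Z\}$ of the image. By comparison of volumes,

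$$|\mathcal Z|\le\Big(1+\frac{1+\sqrt n/2}{\sqrt\eta}\Big)^{n-1}\le(3\sqrt{n/\eta})^{n-1}.$$

Write $\alpha_z=\alpha(b_z)$. Given $b$, pick $z$ with $|\Phi(b)-\Phi(b_z)|\le2\sqrt\eta$. Optimality at $b_z$ and the inequality $\langle x,y\rangle\le|x+y|^2/4$ give

$$V(b)-\langle b,\alpha_z\rangle\le\langle b-b_z,\alpha(b)-\alpha_z\rangle\le\tfrac14|\Phi(b)-\Phi(b_z)|^2\le\eta.$$

Now let $w$ be any vector with $\langle b,w\rangle\le V(b)$ for all $b$. By the finite minimax theorem, some probability vector $p(w)$ on $\mathcal Z$ satisfies

$$\sum_zp_z(w)\,\alpha_z\ge w-\eta\mathbf 1\quad\text{coordinatewise}.$$

Choosing the solution of least Euclidean norm makes $p$ measurable.

Draw $Z_0$ from $p(v)$. In state $z$, take the first action of the policy that defines $\alpha_z$. After observation $y$, that policy has a continuation with some value vector $w_{z,y}$. Draw the next state from $p(w_{z,y})$. Updates after other actions are arbitrary.

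Let $U_z(s)$ be the resulting discounted value, and put $g=\max_{z,s}(\alpha_z(s)-U_z(s))$. The one-step recursions for $\alpha_z$ and $U_z$ give $g\le(1-\delta)(g+\eta)$, so $g\le\eta(1-\delta)/\delta$. The initial draw loses at most a further $\eta$. □

### B.3 Full proof of Theorem 8

*Proof.* Fix $b$. Whatever the policy, $S_{kT}$ has law $bP^{kT}$. In the $k$th period of $T$ steps, ignore the past and play optimally for this law. Revealing the state at the start of each period can only help, so

$$\sum_sb(s)W_N(s)\le T+\sum_{k<\lfloor N/T\rfloor}\mathbb E\,W_T(S_{kT}).\tag{B.4}$$

By Lemma 6, the policy just described therefore earns at least $\sum_sb(s)W_N(s)-5N/q-T$, simultaneously for all $N$.

Put $\delta=1/(qT)$. A discounted value is $\delta$ times the expected utility up to an independent geometric horizon of mean $1/\delta$. Averaging over this horizon gives

$$V(b)\ge\sum_sb(s)V(s)-6/q.$$

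Apply Lemma 7 with $v(s)=V(s)-6/q$ and $\eta=\delta/q$. The resulting selector has discounted value $U(s)\ge V(s)-7/q$ from every $s$. Its rate is at most

$$(n-1)\log(3q\sqrt{nT})\le(n-1)\big[\log\Lambda+q^4\log(nq^2)\big].$$

Modify the update so that, with probability $\delta$, it redraws $Z$ from the initial law. This needs no additional states. A new episode begins at each time $t$ with probability at least $\delta$, independently of the hidden chain, and has expected utility $\mathbb EU(S_t)/\delta$. The last episode begun before $N$ overshoots by at most $1/\delta$ steps in expectation. The expected utility of the first $N$ steps is thus at least

$$\sum_{t<N}\mathbb EV(S_t)-7N/q-1/\delta.$$

For any competing policy with expected utilities $u_t$, we have $\mathbb EV(S_t)\ge\delta\sum_{k\ge0}(1-\delta)^ku_{t+k}$. Summing over $t<N$ gives $\sum_{t<N}\mathbb EV(S_t)\ge\sum_{t<N}u_t-1/\delta$. The two bounds prove the claim. □

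## C SEPARATION PROOFS

### C.1 Full proof of Lemma 9

*Proof.* Let $r$ maximize $\gamma ds-e_s$ over integers $0\le s\le t$. Then $r\ge(1-\theta/\gamma)t$, and $e_r-e_{r-k}\le\gamma dk$ for every $1\le k\le r$.

Fix such a $k$, and put $s=r-k$ and $G=X_r-X_s$. Given $Z_s$, the later inputs and the later update randomness, the conditional mean of $X_r$ is $m_s+G$. These variables determine $Z_r$. By orthogonality,

$$\mathbb E|m_s+G-m_r|^2=e_r-e_s\le\gamma dk.$$

In particular, $\mathbb E|m_r-m_s|^2\le4dk$.

Let $N_x$ be $m_r$ plus an independent standard Brownian motion in $\mathbb R^d$ at time $x$. The vector $G\sim\mathcal N(0,kI_d)$ is independent of $Z_s$, and $N_{ak}-m_s$ estimates it with squared error at most $(\gamma+a)dk$. The Gaussian rate–distortion bound gives

$$I(m_r;N_{ak}\mid Z_s)\ge I(G;N_{ak}\mid Z_s)\ge\frac d2\log\frac1{\gamma+a}.$$

The Gaussian capacity bound gives

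$$I(m_r;N_{Cak}\mid Z_s)\le\frac d2\log\Big(1+\frac4{Ca}\Big).$$

Also $I(m_r;N_x)=I(Z_s;N_x)+I(m_r;N_x\mid Z_s)$, and $I(Z_s;N_x)$ is nonincreasing in $x$. Therefore

$$I(m_r;N_{ak})-I(m_r;N_{Cak})\ge\frac{\kappa d}2\log C.$$

Sum over $k=1,C,C^2,\ldots$ with $k\le r$. There are at least $\log r/\log C$ terms. The left side telescopes to at most $I(m_r;N_a)\le R$. □

### C.2 Full proof of Theorem 10

*Proof.* Cycle lengths are i.i.d. with mean $2L+1$ and do not depend on actions. By Wald's identity, a bound on an expected cycle total that holds given any past yields the same bound, divided by $2L+1$, on the long-run average.

**Prediction.** Store the phase, and store $j$ once the gate or a reported hit has disclosed it. This uses $d+3$ states.

In the survey, forecast with a centered Gaussian and a uniform label. By convexity, the divergence per step is at most $\lambda^2/2+(\log d)/L$. At the gate, a uniform forecast costs at most $\log(d+1)$.

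In tracking, a stored $j$ gives an exact forecast. Otherwise forecast that the action hits with probability $1/d$. If the true conditional probability is $p_t$, the divergence is at most $\Lambda^{-1}(p_t\log d+1/(d-1))$. Over these steps, $\mathbb E\sum_tp_t/\Lambda\le1$, because the first reported hit ends them. The total per cycle is at most $3\log(d+1)+1$.

**Reduction to the gate.** Let $\psi$ be the optimal expected tracking utility when the gate was blank. Fix the agent's randomness and the report times. Its guesses up to the first reported hit are then fixed. A hit at step $k$ requires $j$ to equal the $k$th such guess or an earlier reported one. Hence

$$\psi\le\sum_{k\ge1}(1-1/L)^{k-1}\frac{1+(k-1)/\Lambda}d\le\frac Ld+\frac{L^2}{\Lambda d}\le\frac L2.$$

Suppose a selector opens the gate with probability at most $p$, from every starting memory state. It then earns at most $pL+(1-p)\psi$ per cycle. An unrestricted agent that opens it with probability $p^*$ earns $p^*L+(1-p^*)\psi$. For large $L$, it follows that

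$$p^*-p\ge0.05\quad\Longrightarrow\quad\text{average shortfall}\ge\frac{0.05\,L/2}{2L+1}>0.012.\tag{C.1}$$

Let $\tau$ be the number of Gaussian observations in a survey. It is geometric, with $\mathbb E\tau\le L$ and $\mathbb E\tau^2\le2L^2$, and $\tau/L$ tends in law to a standard exponential. The unrestricted agent uses the sign of the sum in coordinate $i$. With $\phi$ the standard normal density,

$$p^*-\frac12\longrightarrow\int_0^\infty\phi(z)e^{-9z^2}\,dz=\frac1{2\sqrt{19}}>0.114.$$

**Limited memory.** Fix a selector and a starting memory state, and condition on $\tau=t$. Let $\mathbb E_0$ denote expectation when the survey inputs are pure noise, and define $X_t,m_t,e_t$ under this law. Let $a_i(Z_t)\in[-1,1]$ be the mean sign chosen at the gate after label $i$.

Put $x=\lambda^2t$ and $U_i=e^{-x/2}\sinh(\lambda X_{t,i})$. The likelihood ratio of state $(i,w)$ against pure noise is $\exp(w\lambda X_{t,i}-x/2)$. The success probability $p(t)$ therefore satisfies

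$$p(t)-\frac12=\frac1{2d}\sum_i\mathbb E_0[a_iU_i].$$

Gaussian integration gives $\mathbb E_0(U_i-\lambda X_{t,i})^2=\sinh x-x$, which is at most $x^3$ for $x\le1$. Also $\mathbb E_0[a_iX_{t,i}]=\mathbb E_0[a_im_{t,i}]$ and $\mathbb E_0|m_t|^2=dt-e_t$. By Cauchy–Schwarz,

$$p(t)-\tfrac12\le\tfrac12\big(\lambda\sqrt{t-e_t/d}+x^{3/2}\big).$$

For $x>1$ this bound is trivial.

Suppose that $e_t>0.99\,dt$ for all $t\ge\sqrt L$, all selectors and all starting states. Averaging over $\tau$, with $\mathbb E\sqrt x\le1/3$ and $\mathbb Ex^{3/2}\le2/27$, gives

$$p-\tfrac12\le\tfrac12\big(\tfrac1{30}+\tfrac2{27}+\lambda L^{1/4}\big)<0.055$$

for large $L$. By (C.1), $D_E^*(Z)>1/100$.

Consequently, if $D_E^*(Z)\le1/100$, then $e_t\le0.99\,dt$ for some selector, starting state and $t\ge\sqrt L$. Apply Lemma 9 with $\theta=0.99$, $\gamma=0.995$, $a=0.0025$ and $Ca=3200$. Here $\kappa>0$, so $R\ge c'd\log L$. □

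### C.3 Proof of Proposition 11

*Proof.* The predictor is unchanged, except that it forecasts a uniform pair in the survey. The term $\lambda^2/2$ becomes $(\log2)/d$, and the same cycle bound holds.

With $L=d/4$, index $i$ appears before the survey ends with probability tending to $1/5$. Its sign then equals $w$, so $p^*\to3/5$.

Condition on the starting memory state, on $\tau$, and on the sequence of indices. Let $k_i$ count the occurrences of index $i$, and let $Z$ be the memory just before the label is announced. Under the law in which all signs are fair, let $I_i$ be the mutual information between $Z$ and the signs with index $i$. These groups of signs are independent, so $\sum_iI_i\le R$.

The law $P_{i,w}$ of $Z$ in state $(i,w)$ is obtained by conditioning all $k_i$ signs to equal $w$. Keeping these two terms of $I_i$ and applying Pinsker's inequality gives

$$I_i\ge2^{-k_i}\,\mathrm{TV}(P_{i,+},P_{i,-})^2.$$

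This also holds when $k_i=0$. Given $i$, the advantage over chance is at most half this total variation distance. Finally,

$$\mathbb E\,2^{k_i}=\mathbb E(1+1/d)^\tau=\frac{4/d}{3/d+4/d^2}\le\frac43.$$

Cauchy–Schwarz gives $p-1/2\le\sqrt{R/(3d)}$. For $R\le d/200$ this is below $0.041$, and (C.1) applies. □

### C.4 Full proof of Theorem 12

*Proof.* Put $d=n-1$. Let $\xi_1,\ldots,\xi_n\in\mathbb R^d$ be the vertices of a regular simplex, with $\sum_s\xi_s=0$, $|\xi_s|^2=d$ and $\frac1n\sum_s\xi_s\xi_s^\top=I_d$.

In Lemma 9 take $\gamma=a=1/C$ and $\theta=\gamma/2$. Then $\kappa=1-\log10/\log C$. Fix $C>10$ so large that $\kappa d>d-\zeta$. Let $\beta>0$ be a small constant chosen below, and put $\lambda=2/\Lambda$ and $L=\beta^2/\lambda^2$.

**Environment.** The initial state is uniform. At each step, with probability $1/L$, the state is redrawn uniformly and a flag is emitted. Otherwise the state $s$ persists and the observation is $\mathcal N(\lambda\xi_s,I_d)$. The actions form a finite $h$-net of the ball of radius $\sqrt d$, with $h^2=\beta^2\theta/160$. The utility is

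$$u(s,a)=1-|a-\xi_s|^2/(4d).$$

A constant forecast has divergence at most $\lambda^2d/2$, so $R_P(D_P)=0$ for large $\Lambda$.

**Sensitivity.** For $b\ne b'$, put $v=\sum_s(b(s)-b'(s))\xi_s$, so that $|v|=\sqrt n\,|b-b'|$. The utilities differ by $|\langle a,v\rangle|/(2d)\le|v|/2$. Consider the test function $\sin\langle y,v/|v|\rangle$, set to zero on the flag. Its means under the two predictive laws differ by

$$(1-1/L)\,e^{-1/2}\lambda|v|\,(1+O_n(\lambda^2)).$$

For large $\Lambda$, the total variation distance is therefore at least $\lambda|v|/4$. Assumption 2 follows.

**Lower bound.** Fix a selector and a time. Condition on there having been $t\in[L/2,L]$ observations since the last flag, and let $X_t$ be their sum. The memory at that flag is independent of the redrawn state.

The posterior mean of $\xi_S$ is $\bar\xi=\nabla F(\lambda X_t)$, where $F(x)=\log\frac1n\sum_se^{\langle\xi_s,x\rangle}$. We have $\nabla F(0)=0$ and $\nabla^2F(0)=I_d$, and the third derivatives of $F$ are bounded. Writing $\|\cdot\|_0$ for the $L^2$ norm under pure noise, we get

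$$\|\bar\xi-\lambda X_t\|_0\le C_n\beta^2.$$

Choose $\beta$ with $C_n\beta\le\sqrt{\theta/8}$ and $\beta^2d\le1$. By Jensen's inequality, the true law has density at least $e^{-\lambda^2dt/2}\ge1/2$ with respect to pure noise.

Suppose that $e_t>\theta dt$ for all these $t$, all selectors and all starting laws. The action $A$ is drawn from the memory, so $\|A-\lambda X_t\|_0\ge\lambda\sqrt{e_t}\ge\beta\sqrt{\theta/2}$. Hence

$$\mathbb E|A-\bar\xi|^2\ge\tfrac12\|A-\bar\xi\|_0^2\ge\beta^2\theta/16.$$

For large $L$, at every time after $L$, the event $t\in[L/2,L]$ has probability at least $1/5$. An unrestricted agent can choose an action within $h$ of $\bar\xi$. Since $\mathbb E|A-\xi_S|^2=\mathbb E|A-\bar\xi|^2+\mathbb E|\bar\xi-\xi_S|^2$,

$$D_E^*(Z)\ge\frac{\beta^2\theta/80-h^2}{4d}=\frac{\beta^2\theta}{640\,d}.$$

Put $\varepsilon=\beta^2\theta/(1000\,d)$. If $D_E^*(Z)\le\varepsilon$, the supposition fails, and Lemma 9 gives

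$$R\ge\frac{\kappa d}2\log\frac L4=\kappa d\log\Lambda-O_{n,\zeta}(1).\qquad\square$$

### C.5 Proof of Theorem 5

*Proof.* Part (a) follows from Theorem 8 and (3.1). Part (c) follows from (a), Theorem 12 and (3.1).

For (b) with $n\ge14$, use Theorem 10 with $d=\lfloor(n-2)/3\rfloor$. As $n\Lambda\to\infty$, we have $L\to\infty$ and the predictive distortion tends to zero. By (3.1),

$$\Delta R_E\ge c'd\log L-\log(d+3)\ge c\,n\log(n\Lambda).$$

For $2\le n<14$, use the two-state case of Theorem 12 with $\zeta=1/2$. Let $\varepsilon_0$ be the smaller of its tolerance and $1/100$. □

## D PROOF OF THEOREM 13

*Proof of (a).* A valid $\Lambda$ is computable by solving the linear equations for the score $f$ of Lemma 14 and bounding its range. Given $q$, compute $T$ and the numbers $W_T(s)$. Let $\bar\mu$ be the Cesàro limit of $\mu P^{kT}$, which is also computable by linear algebra. Put $g=\sum_s\bar\mu(s)W_T(s)/T$.

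Inequality (B.4) gives $\limsup_NW_N(\mu)/N\le g$. The policy at the start of Appendix B.3 gives $\liminf_NW_N(\mu)/N\ge g-5/q$. Since $q$ is arbitrary, the limit exists and is computable. □

*Proof of (b).* We use the following result (13). Given a rational probabilistic finite automaton, it is undecidable whether some word is accepted with probability greater than $0.9$ or every word is accepted with probability at most $0.1$, under the promise that one case holds.

Let $X$ be the automaton's state set, and choose a prime $p>10(|X|+1)$. Identify $X\cup\{\mathsf{win}\}$ with a subset of $\mathbb F_p$, and call the other elements *dead*. Define three kinds of command on $\mathbb F_p$.

- A letter acts on $X$ as in the automaton and fixes all other elements.
- $\mathsf{stop}$ sends accepting states to $\mathsf{win}$ and the other states of $X$ to a dead element. It fixes the rest.
- $\mathsf{reset}$ sends every element to the start state.

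The hidden states $S_t=(\alpha_t,\beta_t)$ are i.i.d. uniform on $\mathbb F_p^\times\times\mathbb F_p$. An action is a command together with a token $g_t\in\mathbb F_p$. Put $x_t=\alpha_tg_t+\beta_t$, and let the utility be $\mathbf 1\{x_t=\mathsf{win}\}$. Applying the command to $x_t$ gives a random element $x_t'$. The observation is

$$Y_t=(x_t'-\beta_{t+1})/\alpha_{t+1}.$$

This is a rational environment in the sense of Definition 1.

Given the past and $x_t'$, the pair $(\alpha_{t+1},Y_t)$ is uniform. We may therefore generate the process from mutually independent i.i.d. sequences $(\alpha_t)$ and $(Y_t)$ and independent automaton noise, using

$$x_{t+1}=x_t'+\alpha_{t+1}(g_{t+1}-Y_t).$$

In particular, the observations are i.i.d. uniform under every policy.

Suppose some word is accepted with probability greater than $0.9$. The agent resets, enters the word and stops, always choosing $g_{t+1}=Y_t$. Its expected utility at every later time exceeds $0.9$.

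Suppose instead that every word is accepted with probability at most $0.1$. Condition on all observations and on the agent's randomness, which fixes every action. Whenever $g_{t+1}\ne Y_t$, the element $x_{t+1}$ is uniform over the $p-1$ elements other than $x_t'$. Call this a *jump*, and count the uniform initial element $x_0$ as a jump.

At a given time, consider the most recent reset or jump. After a reset, the probability of being at $\mathsf{win}$ is zero or the acceptance probability of a fixed word. After a jump, it is at most $(|X|+1)/(p-1)\le0.1$, because dead elements remain dead. Hence $W_N(\mu)\le0.1\,N$ for every $N$. □
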